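# A SHORT PROOF OF THE CONSISTENCY OF KERNEL CLASSIFICATION WITH CONVEX LOSS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Zhang's theorem that regularized kernel classifiers are consistent for six standard convex losses, with his hypotheses and all three of his conclusions. The estimation error is controlled by one pointwise inequality, obtained by adding a single observation to the sample. It holds for every nonnegative convex loss, so Lipschitz, smooth and exponential losses need no separate stability arguments. The same inequality shows that the classification error converges to the Bayes error without the logarithmic condition that the theorem imposes for the exponential loss.

*Key words and phrases.* Classification, consistency, convex loss, kernel methods, stability.

## 1. Motivation.

In binary classification, a label $Y\in\{\pm1\}$ is to be guessed from an input $X\in\mathbb R^d$. A real function $f$ guesses $1$ exactly when $f(X)\ge0$. Let $L(f)$ be its error probability and $L^*$ the Bayes error. Practical methods work instead with the risk $Q(f)=\mathbf E\,\phi(Yf(X))$ of a convex loss $\phi:\mathbb R\to\mathbb R$. Zhang [14] treats six losses:

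- Least squares: $(1-v)^2$.
- Modified least squares: $\max(1-v,0)^2$.
- Modified Huber: $\max(1-v,0)^2$ for $v\ge-1$, and $-4v$ for $v<-1$.
- SVM: $\max(1-v,0)$.
- Logistic regression: $\ln(1+e^{-v})$.
- Exponential: $e^{-v}$.

Let $h$ be an entire function with nonnegative Taylor coefficients. Let $H$ be the reproducing kernel Hilbert space of $h(z^Tz')$ on $\mathbb R^{d+1}$, and write $f(x)$ for $f([x,1])$. From independent copies $(X_i,Y_i)$ of $(X,Y)$ and a parameter $\lambda_n>0$, one computes

$$\hat f_n=\arg\min_{f\in H}\left[\frac1n\sum_{i=1}^n\phi(Y_if(X_i))+\frac{\lambda_n}2\|f\|^2\right].\tag{1}$$

The analysis in [14] culminates in its Theorem 4.4, the consistency of (1). This is the main theorem that we reprove, as Theorem 3.3 below. Its original proof has three parts:

- a comparison of $L$ with $Q$, whose constants are computed for each loss;
- an approximation theorem, which uses regularity of the pointwise risk minimizer and a density theorem for neural networks [5];
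- a leave-one-out bound, derived from subgradient optimality conditions and Bregman divergences, followed by different corollaries for different losses.

Later work shortened each part. For the comparison, Bartlett, Jordan and McAuliffe [2] gave an argument by Jensen's inequality (see also [7]), and the role of the condition $\phi'(0)<0$ is explained in [2, 6]. Section 2 reproduces that argument, and we claim no improvement on it. For the approximation, Steinwart [10] reduced the universality of power series kernels to the Stone–Weierstrass theorem, and [11, 12] develop the consequences for risks. Our version combines two known devices: differentiation in the weights, as in [5], and minimization over finitely many rationals.

The main simplification is in the third part, which belongs to the stability method of Bousquet and Elisseeff [3] and Zhang [13]. The textbook treatment [9, Chapter 13] has one argument for Lipschitz losses and another for smooth losses. Short arguments with one extra observation appear in [1] for Lipschitz losses and in [8] for least squares. The closest result is that of Lei and Ying [4, Proposition D.6]. They bound the generalization gap in terms of the risk itself, as we do, and the underlying condition $\phi'^2\le A\phi+B$ already occurs in [15]. Their proof uses a second sample, a mean-square stability bound and a separate theorem converting stability into generalization. It assumes globally Hölder continuous subgradients, which the exponential loss does not have.

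Here all of this is replaced by a comparison of two values of one objective function. It needs no first-order optimality condition and no regularity of the loss beyond convexity. Sections 2 and 3 contain the complete proof. Besides elementary facts about convex functions, kernels and integrals, it uses only three textbook results:

- polynomials are uniformly dense in the continuous functions on a closed ball;
- continuous functions are dense in $L^1$ of a Borel probability measure on that ball;
- a continuous, strongly convex function on a Hilbert space has a unique minimizer.

Section 4 gives an extension that is not needed for the proof. As in [14], measurability of the estimators is taken for granted. Throughout, $\phi'$ is the right derivative of $\phi$.

## 2. Classification error and convex risk.

Let $\eta(x)=P(Y=1\mid X=x)$. In the notation of [14], for $\eta\in[0,1]$ and $p\in\mathbb R$,

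$$Q(\eta,p)=\eta\phi(p)+(1-\eta)\phi(-p),\qquad Q^*(\eta)=\inf_pQ(\eta,p),$$

$$\Delta Q(\eta,p)=Q(\eta,p)-Q^*(\eta),\qquad \Delta Q(f)=\mathbf E\,\Delta Q(\eta(X),f(X)).$$

Define the random variable $G$ and the event $W_f$ by

$$G=\Delta Q(\eta(X),0),\qquad W_f=\{(2\eta(X)-1)f(X)\le0\}.$$

The classifier $f$ can disagree with the Bayes rule only on $W_f$, and a disagreement adds $|2\eta(X)-1|$ to the conditional error probability. Hence

$$L(f)-L^*\le\mathbf E\big[|2\eta(X)-1|\,\mathbf 1_{W_f}\big].\tag{2}$$

LEMMA 2.1. *Suppose that $\phi(v)\ge\phi(0)$ for all $v\le0$. Then $Q(\eta(X),f(X))\ge\phi(0)$ on $W_f$, and $\mathbf E[G\mathbf 1_{W_f}]\le\Delta Q(f)$.*

PROOF. If $(2\eta-1)p\le0$, convexity gives

$$Q(\eta,p)\ge\phi((2\eta-1)p)\ge\phi(0)=Q(\eta,0).$$

Subtract $Q^*(\eta)$ and integrate over $W_f$. □

The next bound suffices for consistency and requires no constants to be computed. Its hypothesis holds for all six losses.

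LEMMA 2.2. *Suppose that $\phi$ is differentiable at $0$ with $\phi'(0)<0$. Then Lemma 2.1 applies, and for every $t>0$,*

$$L(f)-L^*\le P(0<G<t)+t^{-1}\,\mathbf E[G\mathbf 1_{W_f}].$$

PROOF. For $v\le0$ we have $\phi(v)\ge\phi(0)+\phi'(0)v\ge\phi(0)$. The derivative of $Q(\eta,\cdot)$ at $0$ is $(2\eta-1)\phi'(0)$, so $G=0$ forces $\eta(X)=1/2$. The integrand in (2) is therefore at most $\mathbf 1(0<G<t)+G\mathbf 1_{W_f}/t$. □

Although we do not need it below, Zhang's comparison inequality [14, Theorem 2.1] also follows in full generality.

THEOREM 2.1. *Suppose that $Q(\eta,\cdot)$, extended to $\pm\infty$ by limits, has a minimizer in $(0,\infty]$ for each $\eta\in(1/2,1]$. Suppose also that $|\eta-1/2|^s\le c^s\Delta Q(\eta,0)$ on $[0,1]$, where $c>0$ and $s\ge1$. Then $L(f)-L^*\le2c\,\Delta Q(f)^{1/s}$ for every measurable $f$.*

PROOF. The convex function $\phi=Q(1,\cdot)$ is nonincreasing to the left of its minimizer, so Lemma 2.1 applies. By (2) and Jensen's inequality,

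$$L(f)-L^*\le2c\,\mathbf E\big[(G\mathbf 1_{W_f})^{1/s}\big]\le2c\,\Delta Q(f)^{1/s}.\qquad\square$$

## 3. Approximation, estimation and consistency.

From now on, $\phi$ is nonnegative and convex, and $X$ has a Borel distribution concentrated on a closed ball $B$. The elements of $H$ are continuous, and they include $x\mapsto h(w^Tx+1)$ for every $w\in\mathbb R^d$. Fix $M>0$ with $h(x^Tx+1)\le M^2$ on $B$. The reproducing property gives

$$|f(x)|\le M\|f\|\qquad(f\in H,\ x\in B).\tag{3}$$

### 3.1. *Approximation error of the kernel class.*

THEOREM 3.1. *If $h$ is not a polynomial, then $\inf_{f\in H}Q(f)=\mathbf E\,Q^*(\eta(X))$.*

PROOF. Let $C$ be the uniform closure of $H$ in $C(B)$. For every multi-index $\alpha$ and every $w$, it contains the function

$$x\mapsto\partial_w^\alpha h(w^Tx+1)=x^\alpha h^{(|\alpha|)}(w^Tx+1).$$

This follows by induction on $|\alpha|$, because difference quotients in $w$ converge uniformly on $B$. Since $h$ has infinitely many positive coefficients and no negative ones, $h^{(k)}(1)>0$ for all $k$. Taking $w=0$ shows that $C$ contains all monomials. Thus $C=C(B)$.

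Any bounded measurable $g$ is the almost sure limit of a uniformly bounded sequence in $C(B)$: approximate in $L^1$, pass to a subsequence and truncate. Since $C=C(B)$, the sequence can be taken in $H$. Bounded convergence then gives $\inf_HQ\le Q(g)$.

Now enumerate the rationals as $q_1=0,q_2,\dots$, and let $g(x)$ be the first minimizer of $Q(\eta(x),\cdot)$ among $q_1,\dots,q_m$. We obtain

$$\inf_HQ\le\mathbf E\min_{j\le m}Q(\eta(X),q_j).$$

As $m\to\infty$, the integrand decreases from $\phi(0)$ to $Q^*(\eta(X))$. Hence $\inf_HQ\le\mathbf E\,Q^*(\eta(X))$. The reverse inequality holds by the definition of $Q^*$. □

### 3.2. *Estimation error for a general convex loss.*

Let $(X_0,Y_0)$ be one more independent observation, and put

$$V=Y_0\hat f_n(X_0),\qquad\varepsilon_n=\frac{2M^2}{n\lambda_n},\qquad a_n=\inf_{f\in H}\left[Q(f)+\frac{\lambda_n}2\|f\|^2\right].$$

Then $\mathbf E\,Q(\hat f_n)=\mathbf E\,\phi(V)$, and $a_n\to\inf_HQ$ whenever $\lambda_n\to0$. We compare $V$ with the margin $U$ that the new observation receives when it is included in the training sample.

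THEOREM 3.2. *There is a random variable $U$ with $\mathbf E\,\phi(U)\le a_n$ such that, almost surely, for every $r$ in the closed interval with endpoints $U$ and $V$,*

$$\phi(r)\le\phi(U)+\varepsilon_n\phi'(r)^2.\tag{4}$$

PROOF. Write $\ell_i(f)=\phi(Y_if(X_i))$. The estimator $\hat f_n$ minimizes

$$F(f)=\sum_{i=1}^n\ell_i(f)+\frac{n\lambda_n}2\|f\|^2.$$

Let $g$ minimize $J=F+\ell_0$, and set $U=Y_0g(X_0)$. Being unique, $g$ is a symmetric function of the $n+1$ observations. So for every fixed $f\in H$,

$$\mathbf E\,\phi(U)=\frac1{n+1}\,\mathbf E\sum_{i=0}^n\ell_i(g)\le\frac{\mathbf E\,J(f)}{n+1}\le Q(f)+\frac{\lambda_n}2\|f\|^2.$$

This proves that $\mathbf E\,\phi(U)\le a_n$.

Given $r$, choose $f$ on the segment from $g$ to $\hat f_n$ with $Y_0f(X_0)=r$. Since $F$ is convex and is minimized by $\hat f_n$, we have $F(f)\le F(g)$. Therefore $\delta=\phi(r)-\phi(U)$ satisfies

$$\delta\ \ge\ J(f)-J(g)\ \ge\ \frac{n\lambda_n}2\|f-g\|^2\ \ge\ \frac{(r-U)^2}{\varepsilon_n}.$$

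The last step is (3). The middle step is strong convexity: rearrange

$$J(g)\le J((1-t)g+tf)\le(1-t)J(g)+tJ(f)-\tfrac12n\lambda_nt(1-t)\|f-g\|^2,$$

divide by $t$, and let $t\downarrow0$.

On the other hand, the supporting line of $\phi$ at $r$ gives $\delta\le\phi'(r)(r-U)$. Since $\delta\ge0$, the two bounds yield $\delta^2\le\varepsilon_n\phi'(r)^2\delta$, which proves (4). □

### 3.3. *Consistency.*

We can now prove [14, Theorem 4.4].

THEOREM 3.3. *Let $\phi$ be one of the six losses, and let $X$ be almost surely bounded. Suppose that $\lambda_n\to0$ and $n\lambda_n\to\infty$. For the exponential loss, suppose further that $\lambda_n\log^2n\to\infty$. Then*

$$\mathbf E\,Q(\hat f_n)\to\inf_{f\in H}Q(f).$$

*If $h$ is not a polynomial, then also $\mathbf E\,\Delta Q(\hat f_n)\to0$, and $L(\hat f_n)\to L^*$ in probability.*

PROOF. There are constants $b_n$ such that

$$\phi'(V)^2\le b_n(1+\phi(V))\quad\text{and}\quad\varepsilon_nb_n\to0.$$

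For the first five losses take $b_n=4$: the first three satisfy $\phi'^2\le4\phi$, and the next two satisfy $|\phi'|\le1$. For the exponential loss, comparison with $f=0$ in (1) gives $\|\hat f_n\|^2\le2/\lambda_n$. Since $\phi'(V)^2=e^{-V}\phi(V)$, we may by (3) take $b_n=\exp(M\sqrt{2/\lambda_n})$. The assumption $1/\lambda_n=o(\log^2n)$ then gives $\varepsilon_nb_n=n^{-1+o(1)}$.

With $r=V$, inequality (4) gives $(1-\varepsilon_nb_n)\phi(V)\le\phi(U)+\varepsilon_nb_n$. Hence, for large $n$,

$$\inf_HQ\ \le\ \mathbf E\,Q(\hat f_n)\ \le\ \frac{a_n+\varepsilon_nb_n}{1-\varepsilon_nb_n}\ \longrightarrow\ \inf_HQ.$$

If $h$ is not a polynomial, Theorem 3.1 turns this into $\mathbf E\,\Delta Q(\hat f_n)\to0$. Lemmas 2.1 and 2.2 then give

$$\limsup_n\mathbf E\big[L(\hat f_n)-L^*\big]\le P(0<G<t)$$

for every $t>0$. Let $t\downarrow0$ and apply Markov's inequality. □

## 4. Loss functions of arbitrary growth.

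The proof above used (4) only at $r=V$. By stopping at the point where the loss reaches a fixed level, we can remove every growth condition from the conclusion about classification error. In particular, that conclusion holds for the exponential loss without the logarithmic condition. We know of no earlier statement of this result.

THEOREM 4.1. *Let $\phi$ be any nonnegative convex function that is differentiable at $0$ with $\phi'(0)<0$. Suppose that $X$ is almost surely bounded, $h$ is not a polynomial, $\lambda_n\to0$ and $n\lambda_n\to\infty$. Then $\mathbf E\,L(\hat f_n)\to L^*$.*

PROOF. Fix $T>\phi(0)$ and put $\phi_T=\min(\phi,T)$. Since $\phi'(0)<0$, the set $\{\phi\le T\}$ is either a compact interval or a closed right half-line. In the second case $\phi'\le0$. As $\phi'$ is nondecreasing, in both cases $|\phi'|$ has a finite bound $D_T$ on this set. We claim that

$$\phi_T(V)\le\phi(U)+\varepsilon_nD_T^2.\tag{5}$$

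This is clear if $\phi(U)\ge T$. Otherwise some $r$ between $U$ and $V$ satisfies $\phi(r)=\phi_T(V)$, and (4) applies.

Let $A_T$ be the event that $0<\min(\eta(X),1-\eta(X))<\phi(0)/T$. Outside $A_T$, with $\eta=\eta(X)$ and $p=f(X)$, we have

$$\eta\phi_T(p)+(1-\eta)\phi_T(-p)\ \ge\ \min\big(Q(\eta,p),\phi(0)\big)\ \ge\ Q^*(\eta)+G\mathbf 1_{W_f}.$$

For the first inequality, either truncation changes neither term, or a changed term is by itself at least $\phi(0)$. The second follows from Lemma 2.1. On $A_T$, the right-hand side is at most $\phi(0)$ and the left-hand side is nonnegative.

Take $f=\hat f_n$ and integrate over $X$ and the sample. By (5),

$$\mathbf E\big[G\mathbf 1_{W_{\hat f_n}}\big]\le a_n-\mathbf E\,Q^*(\eta(X))+\varepsilon_nD_T^2+\phi(0)P(A_T).$$

By Theorem 3.1, the right-hand side tends to $\phi(0)P(A_T)$ as $n\to\infty$. Since $P(A_T)\to0$ as $T\to\infty$, the left-hand side tends to zero. Apply Lemma 2.2 and let $t\downarrow0$. □

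## 5. Conclusion.

Zhang's consistency theorem follows from Jensen's inequality, polynomial approximation and the pointwise bound (4). The six losses enter only through the derivative at $0$ and an elementary bound on $\phi'^2/(1+\phi)$. The latter bound is used for convergence of the convex risk, but convergence of the classification error does not require it.

## REFERENCES

[1] ANGELOPOULOS, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.

[2] BARTLETT, P. L., JORDAN, M. I. and MCAULIFFE, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* **101** 138–156.

[3] BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

[4] LEI, Y. and YING, Y. (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. In *Proc. 37th International Conference on Machine Learning*. arXiv:2006.08157.

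[5] LESHNO, M., LIN, V. YA., PINKUS, A. and SCHOCKEN, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* **6** 861–867.

[6] LIN, Y. (2004). A note on margin-based loss functions in classification. *Statist. Probab. Lett.* **68** 73–82.

[7] MOHRI, M., ROSTAMIZADEH, A. and TALWALKAR, A. (2018). *Foundations of Machine Learning*, 2nd ed. MIT Press.

[8] MOURTADA, J. and ROSASCO, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[9] SHALEV-SHWARTZ, S. and BEN-DAVID, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge Univ. Press.

[10] STEINWART, I. (2001). On the influence of the kernel on the consistency of support vector machines. *J. Mach. Learn. Res.* **2** 67–93.

[11] STEINWART, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inform. Theory* **51** 128–142.

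[12] STEINWART, I. and CHRISTMANN, A. (2008). *Support Vector Machines*. Springer, New York.

[13] ZHANG, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* **15** 1397–1437.

[14] ZHANG, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization (with discussion). *Ann. Statist.* **32** 56–134.

[15] ZHANG, T. (2004). Solving large scale linear prediction problems using stochastic gradient descent algorithms. In *Proc. 21st International Conference on Machine Learning*.
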